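# Mutual Adaptation-Safe Exploitation in Finite Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation safety (Ge et al., 2024) lets a player exploit an opponent with any strategy that is no more exploitable than her blueprint. It never asks her to improve. We ask what happens when the opponent follows the same rule. Each player repeatedly chooses the most profitable adaptation-safe response to the other's average strategy, using her own average as the blueprint.

In self-play with exact models, we prove that exploitability is $\Theta(1/t)$ in every finite symmetric zero-sum game, from every exploitable blueprint and under every tie-breaking rule. Ordinary fictitious play, by contrast, can converge at an arbitrarily slow polynomial rate. For two separate players with exact models, the product of their exploitabilities is $O(1/t)$. This exponent is optimal, and one player can stay exploitable forever. If the models are instead built from sampled actions and the equilibrium is unique, both players converge almost surely.

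The constants depend on the game, and the lower-bound constant also on the run. Each response solves a linear program, so the results describe how exploiters behave and do not give a faster solver.

## 1. Introduction

A player who deviates to exploit an opponent risks being exploited in turn. Classical notions of safety limit this risk relative to the value of the game (McCracken & Bowling, 2004; Ganzfried & Sandholm, 2015). Ge et al. (2024) observed that practical blueprints are exploitable already. They proposed *adaptation safety*, which requires only that the adapted strategy be no more exploitable than the blueprint.

Their evaluation considers worst-case, changing and mismodeled opponents. It does not consider an opponent who is also an adaptation-safe exploiter, although this is the situation in self-play and wherever such agents become common. **Do adaptation-safe exploiters remove each other's weaknesses, or preserve them?**

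There is reason to expect the latter. A weakness in the blueprint is a budget for exploitation, and a greedy response may spend all of it in every round. Convexity guarantees only that the exploitability of the average strategy does not increase.

We answer the question for the simplest repeated interaction, in which players respond to historical averages. The main contributions are as follows.

- **The exact rate in self-play.** In every finite symmetric zero-sum game, with exact models and an exploitable initial blueprint, exploitability is $\Theta(1/t)$. This is the order guaranteed if every response were an exact equilibrium. Sufficiently small constant steps give exponential convergence. We assume nothing about uniqueness, nondegeneracy or tie-breaking.
- **Robustness to modeling errors.** In self-play with small enough steps, modeling errors enter the bound linearly. Models built from sampled actions give $O(\sqrt{\log t/t})$ almost surely.
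- **A product law for two players.** With exact models, the product of the two exploitabilities is $O(1/t)$ in every finite zero-sum game. The exponent cannot be improved, and one factor can remain constant.
- **Sampling noise removes the stall.** With models built from sampled actions, both players converge almost surely whenever the equilibrium is unique.

## 2. Related Works

### 2.1. Safe Opponent Exploitation

McCracken & Bowling (2004) introduced best responses under an exploitability budget, and Johanson et al. (2007) computed them through restricted games. Ganzfried & Sandholm (2015) finance the budget from past winnings. Jeary & Turrini (2023) and Ge et al. (2024) measure safety against an approximate equilibrium. These guarantees bound one player's losses. They do not say that her strategy improves.

Anytime double oracle (McAleer et al., 2022) keeps exploitability from increasing by explicitly minimizing it over a growing population. Our players only maximize profit.

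### 2.2. Fictitious Play

Without the safety constraint, our process is fictitious play (Brown, 1951). Robinson (1951) proved convergence, and Shapiro (1958) extracted the rate $O(t^{-1/(m+n-2)})$ for $m\times n$ games. Daskalakis & Pan (2014) constructed runs with rate $\Theta(t^{-1/n})$. Wang (2025) obtained $\Omega(t^{-1/3})$ without adversarial ties, and Abernethy et al. (2026) exhibit arbitrarily slow polynomial rates.

The rate $O(1/t)$ holds in continuous time (Harris, 1998). It also holds for optimistic fictitious play in $2\times2$ games with a unique interior equilibrium (Lazarsfeld et al., 2025). Markakis & Santorinaios (2026) study a variant that optimizes the step size. Our self-play result has no restriction on the size of the game, uses no prediction and keeps the classical steps. Its responses are more expensive.

Two ideas are borrowed. Lemma A.2 adapts the induction of Robinson and Shapiro, and our potentials are restricted forms of the duality gap used by Harris. Linear optimization over shrinking sets also accelerates conditional gradient methods (Garber & Hazan, 2016). There the sets shrink on a prescribed schedule, whereas here we must prove that they shrink.

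## 3. Notations and Background

### 3.1. Zero-Sum Games

The row player receives $x^\top Ay$, where $x,y$ are mixed strategies. After shifting and scaling, $A\in[-1,1]^{m\times n}$ has value zero. The exploitabilities are

$$\operatorname{expl}(x)=\max_j(-x^\top A)_j,\qquad \operatorname{expl}(y)=\max_i(Ay)_i .$$

Let $K_1(r)$ and $K_2(r)$ be the players' sets of strategies with exploitability at most $r\in[0,1]$. A response to any opponent is adaptation safe for the blueprint $x$ exactly when it lies in $K_1(\operatorname{expl}(x))$. Finite extensive-form games are included through their normal forms.

### 3.2. Symmetric Games

A game is symmetric if $A=-A^\top$, and we then write $K(r)$ for both sets. Every zero-sum game becomes symmetric when seats are assigned by a fair coin. The pure strategy $(i,j)$ then earns $(A_{ij'}-A_{i'j})/2$ against $(i',j')$, and exploitability is the mean over the two seats.

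## 4. Mutual Exploitation

### 4.1. Definition of the Dynamics

Fix steps $\frac12\ge\eta_0\ge\eta_1\ge\dots>0$.

**Definition 4.1.** (Adaptation-Safe Fictitious Play) In round $t$, the blueprints $x_t,y_t$ have exploitabilities $e_t,f_t$, and the opponents model them by $\hat x_t,\hat y_t$. The players choose

$$a_t\in\arg\max_{a\in K_1(e_t)}a^\top A\hat y_t,\qquad b_t\in\arg\min_{b\in K_2(f_t)}\hat x_t^\top Ab,$$

breaking ties arbitrarily, and update

$$x_{t+1}=(1-\eta_t)x_t+\eta_ta_t,\qquad y_{t+1}=(1-\eta_t)y_t+\eta_tb_t .$$

*Self-play* means that the game is symmetric and $x_t=y_t$, $\hat x_t=\hat y_t$, $a_t=b_t$ throughout.

By convexity, $e_t$ and $f_t$ are nonincreasing. Every response is therefore safe relative to the initial blueprint, and every upper bound on $e_t$ also applies to the strategy $a_t$ actually played.

Let $\tau_t=\prod_{s<t}(1-\eta_s)$ be the weight remaining on the initial blueprint. The *classical steps* $\eta_t=1/(t+2)$ give uniform averaging and $\tau_t=1/(t+1)$.

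Models are *exact* if $\hat x_t=x_t$ and $\hat y_t=y_t$. With classical steps, models are *empirical* if each $a_s$ and $b_s$ in the averages is replaced by a pure strategy freshly sampled from it. This assumes that the sampled pure strategies are observed.

Definition 4.1 uses the full adaptation-safe set. OX-Search (Ge et al., 2024) imposes a stronger constraint at each opponent infoset, and our results do not cover it. For example, those constraints allow no change at all in Rock-Paper-Scissors, when the subgame starts after the opponent's hidden choice.

**Example 4.2.** In Rock-Paper-Scissors, take the blueprint $x_0=(\frac14,\frac12,\frac14)$ of Ge et al. Its safe set is the triangle with vertices $\frac1{12}(7,1,4)$, $\frac1{12}(4,7,1)$ and $\frac1{12}(1,4,7)$. In self-play with exact models and classical steps, the first response is the third vertex, and $e_1=e_0=\frac14$. One optimal second response is the first vertex. Both responses spend the entire budget, yet $x_2=\frac1{36}(11,11,14)$ has $e_2=\frac1{12}$.

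### 4.2. Self-Play

**Theorem 4.3.** *For every finite symmetric zero-sum game there are $C,\alpha>0$ with the following property. Every self-play run with exact models and $e_0>0$ satisfies, for all $t$,*

$$c\,\tau_t\le e_t\le C e_0\,\tau_t\exp\Big(C\sum_{s<t}\eta_s^{1+\alpha}\Big),$$

*where $c>0$ may depend on the run. In particular:*

1. *Classical steps give $e_t=\Theta(1/t)$.*
2. *The steps $\eta_t=k/(t+2k)$ give $e_t=\Theta(t^{-k})$ for each integer $k\ge1$.*
3. *A constant step with $C\eta^\alpha\le\frac12$ gives $e_t\le Ce_0\exp(-\eta t/2)$.*

The mechanism is geometric. For some $\rho>0$, every safe best response with budget $e\le\rho$ has the form

$$(1-e/\rho)\,p+(e/\rho)\,z,$$

where $p$ is an equilibrium strategy and $z$ is a best response within the fixed polytope $K(\rho)$. Adding $p$ to the history raises no opponent's cumulative payoff. What remains is fictitious play on $K(\rho)$, with its steps multiplied by $e/\rho$. The discretization error that slows ordinary fictitious play thus becomes a *relative* error, and these relative errors are summable under classical steps.

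The same mechanism tolerates inaccurate models. Write $\xi_t=\|\hat x_t-x_t\|_1$.

**Theorem 4.4.** *For every finite symmetric zero-sum game and $\delta\in(0,1)$ there are $\kappa,C>0$ with the following property. If $\eta_{t_0}\le\kappa$, every self-play run satisfies, for $t>t_0$,*

$$e_t\le C\max\Big\{e_{t_0}\Big(\frac{\tau_t}{\tau_{t_0}}\Big)^{1-\delta},\ \max_{t_0\le s<t}\xi_s\Big(\frac{\tau_t}{\tau_s}\Big)^{1-\delta}\Big\}.$$

*With classical steps and empirical models, $e_t=O(\sqrt{\log t/t})$ almost surely.*

The errors in the first statement may be chosen adversarially.

### 4.3. Two Separate Exploiters

Self-play with random seats shares one budget between the seats. Separate players have separate budgets, which changes the outcome.

**Theorem 4.5.** *For every finite zero-sum game there are $C,\alpha>0$ such that every run with exact models satisfies*

$$e_tf_t\le Ce_0f_0\,\tau_t\exp\Big(C\sum_{s<t}\eta_s^{1+\alpha}\Big).$$

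*With classical steps, $e_tf_t=O(1/t)$, and hence $\min\{e_t,f_t\}=O(t^{-1/2})$.*

Both sequences are monotone, so under classical steps at least one tends to zero. The other need not.

**Example 4.6.** For $\delta\in(0,1)$, let

$$A=\begin{pmatrix}\delta&-\delta\\-1&1\end{pmatrix}.$$

Describe a row strategy $(q,1-q)$ by $u=\delta q-(1-q)$, and a column strategy $(q',1-q')$ by $v=2q'-1$. The payoff is $uv$, and the exploitabilities are $|u|$ and $\max\{\delta v,-v\}$.

If $u,v>0$ and models are exact, the unique safe best responses are $u$ and $-\delta v$. So from every start with $u_0,v_0>0$,

$$u_t=u_0,\qquad v_{t+1}=\big(1-(1+\delta)\eta_t\big)v_t>0 .$$

The row player never improves. Under classical steps, $e_tf_t=\Theta(t^{-1-\delta})$, so no exponent larger than one holds for the product in all games.

In this example the column player's average approaches equilibrium from one side and never crosses it. The row player's model therefore always says that her weakness is profitable. Sampling noise breaks this pattern.

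**Theorem 4.7.** *Suppose that a finite zero-sum game has a unique equilibrium. With classical steps, empirical models and any tie-breaking that does not depend on future samples, $e_t\to0$ and $f_t\to0$ almost surely.*

The theorem applies to Example 4.6, where exact knowledge of the opponent's average preserves a weakness that noisy knowledge removes.

### 4.4. Gadget Game

Ge et al. enforce safety through a gadget game with a penalty parameter $\beta$, and bound the violation by $O(1/\beta)$. In self-play, the analogous gadget is exact with a constant penalty.

Chance selects one of two branches, unseen by the player. With probability $1/(1+\beta)$, the opponent follows $x_t$. Otherwise the opponent either quits for a payoff of zero, or pays the player $e_t$ and plays freely.

**Proposition 4.8.** *In self-play with exact models and any $\beta>1$, the player's optimal gadget strategies are exactly the responses allowed by Definition 4.1.*

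## 5. Limits of the Guarantees

### 5.1. The Blueprint Must Be Renewed

Suppose that the budget stays at $e_0$. In the identity game of order $n$ with random seats, every pure blueprint has maximal exploitability, so the constraint is vacuous. The runs of Daskalakis & Pan (2014) are then allowed, and they have exploitability $\Omega(t^{-1/n})$ for infinitely many $t$.

### 5.2. The Constants Must Depend on the Game

Any slow phase of ordinary fictitious play can be embedded in a face of the safe set, where it produces no improvement.

**Theorem 5.1.** *Let $M\in[-1,1]^{k\times k}$ be skew-symmetric, let $q_0$ be a mixed strategy, and let $\delta\in(0,1)$. There are a symmetric game with payoffs in $[-1,1]$ and a blueprint with $e_0=\delta^2/(2k)$ having the following property. Every self-play run with exact models copies a run $(q_t)$ of ordinary fictitious play on $M$ with the same steps, and keeps $e_t=e_0$, until $\operatorname{expl}(q_t)\le\delta$.*

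*In particular, for every constant step $\eta\in(0,\frac12]$ there are a game and a blueprint for which $e_t=e_0>0$ forever.*

## 6. Conclusion

With exact models and uniform averaging, greedy adaptation-safe self-play reaches equilibrium at rate $\Theta(1/t)$ from any exploitable blueprint. Between separate players only the product of exploitabilities must vanish. Sampling noise makes both vanish when the equilibrium is unique.

Two questions remain open. (I) We have shown that the exponent of the product is optimal, but not whether the resulting bound $O(t^{-1/2})$ for the better player is. (II) Our sampling results assume that pure strategies are observed. Extending them to observed trajectories would cover games with hidden cards.

## References

Abernethy, J., Lazarsfeld, J., and Wibisono, A. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.

Brown, G. W. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

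Daskalakis, C. and Pan, Q. A counter-example to Karlin's strong conjecture for fictitious play. In *FOCS*, 2014.

Ethier, S. N. and Kurtz, T. G. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

Ganzfried, S. and Sandholm, T. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3(2), 2015.

Garber, D. and Hazan, E. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26(3), 2016.

Ge, Z., Xu, Z., Ding, T., Meng, L., An, B., Li, W., and Gao, Y. Safe and robust subgame exploitation in imperfect information games. In *ICML*, 2024.

Goldman, A. J. and Tucker, A. W. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

Harris, C. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22(2), 1998.

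Jeary, L. and Turrini, P. Safe opponent exploitation for epsilon equilibrium strategies. arXiv:2307.12338, 2023.

Johanson, M., Zinkevich, M., and Bowling, M. Computing robust counter-strategies. In *NeurIPS*, 2007.

Lazarsfeld, J., Piliouras, G., Sim, R., and Skoulakis, S. Optimism without regularization: Constant regret in zero-sum games. In *NeurIPS*, 2025.

Markakis, E. and Santorinaios, C. Do not discretize, optimize: Almost greedy fictitious play. arXiv:2606.12149, 2026.

McAleer, S., Wang, K., Lanier, J., Lanctot, M., Baldi, P., Sandholm, T., and Fox, R. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700, 2022.

McCracken, P. and Bowling, M. Safe strategies for agent modelling in games. In *AAAI Fall Symposium on Artificial Multi-agent Learning*, 2004.

Robinson, J. An iterative method of solving a game. *Annals of Mathematics*, 54(2), 1951.

Schrijver, A. *Theory of Linear and Integer Programming*. Wiley, 1986.

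Shapiro, H. N. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*, 11(4), 1958.

Wang, Y. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.

## A. Proofs

### A.1. Two Lemmas

**Lemma A.1.** *There are $\rho\in(0,1]$, $L$ and $N$, depending only on $A$, with the following properties. Put $\bar r=\max\{r,\rho\}$ and $\theta(r)=r/\bar r$. Let $K$ be $K_1$ or $K_2$, and let $a$ maximize a linear function over $K(r)$.*

1. *$K(r)$ has at most $N$ vertices.*
2. *$a=(1-\theta(r))p+\theta(r)z$, where $p\in K(0)$ and $z$ maximizes the same function over $K(\bar r)$.*
3. *For every $r'\in[0,1]$, some maximizer $a'$ over $K(r')$ satisfies $\|a-a'\|_1\le L|r-r'|$.*

*Proof.* The constraint matrix of $K(r)$ is fixed, and its right-hand side is affine in $r$. There are finitely many bases, which proves (1).

Each basic solution $z_B(r)$ is affine in $r$ and is feasible on a closed, possibly empty, subinterval of $[0,1]$. Choose $\rho$ so that no such interval, for either player, has an endpoint in $(0,\rho)$.

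Claim (2) is immediate if $r=0$ or $r\ge\rho$. Otherwise, by taking convex combinations, it suffices to treat an optimal vertex $a$. Write $a=z_B(r)$ with $B$ dual feasible. Dual feasibility does not depend on $r$, and $z_B$ is feasible on all of $[0,\rho]$. Hence $p=z_B(0)$ and $z=z_B(\rho)$ satisfy (2).

Claim (3) is the sensitivity theorem for linear programs (Schrijver, 1986, Theorem 10.5). For a fixed constraint matrix and two right-hand sides with finite optima, each optimal solution for one lies within a constant times their distance of an optimal solution for the other. The constant does not depend on the objective. □

The next lemma extends Robinson's argument to allow arbitrary decreases in the payoff vector.

**Lemma A.2.** *Let $M$ be skew-symmetric of order at most $k$, with entries in $[-1,1]$. Let $0<g\le\Gamma$, $\gamma_t\in[0,g]$ and $\sum_{t<T}\gamma_t\le\Gamma$. Suppose that vectors $R_t$ and probability vectors $\zeta_t$ satisfy*

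$$R_{t+1}\le R_t+\gamma_tM\zeta_t,\qquad R_t(i)\ge\max R_t-g\ \text{ whenever }\zeta_t(i)>0 .$$

*Then $\max R_T-\max R_0\le4^k\,\Gamma\,(g/\Gamma)^{1/k}$.*

*Proof.* Put $\mu_t=\max R_t$, and let $U$ be the union of the supports of the $\zeta_t$. We prove the bound with $c_k=4^k-1$ in place of $4^k$ whenever $|U|\le k$, whatever the order of $M$.

For every time $s$, some $i\in U$ has $R_s(i)\le\mu_0$. Indeed, with $Z=\sum_{t<s}\gamma_t\zeta_t$ we have $R_s\le R_0+MZ$, so skew-symmetry gives $Z^\top R_s\le Z^\top R_0$. If $Z=0$, any $i\in U$ works.

Call an interval $[s,s')$ *complete* if the supports of its $\zeta_t$ cover $U$. In a complete interval, the coordinate $i$ just found comes within $g$ of the maximum. No coordinate increases by more than $\gamma_t$ in step $t$, so

$$\mu_{s'}\le\mu_0+g+\sum_{s\le t<s'}\gamma_t. \tag{1}$$

For $k=1$, the last step alone is complete, and $\mu_T\le\mu_0+2g$.

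For $k\ge2$, put $\ell=\Gamma(g/\Gamma)^{1/k}\in[g,\Gamma]$. Cut time into blocks, closing each as soon as its total $\gamma$-weight reaches $\ell$. There are at most $2\Gamma/\ell$ blocks, each of weight at most $2\ell$.

By (1), $\mu\le\mu_0+3\ell$ at the end of the last complete block, or at time zero if there is none. Each later block uses at most $k-1$ coordinates. By induction, it increases $\mu$ by at most $2c_{k-1}\ell(g/\ell)^{1/(k-1)}$. Since $(g/\ell)^{1/(k-1)}=\ell/\Gamma$, the total increase is at most $(3+4c_{k-1})\ell=c_k\ell$. □

### A.2. The Potentials

Let $W_t=1/\tau_t$, $w_t=W_{t+1}-W_t=\eta_tW_{t+1}$, $X_t=W_tx_t$ and $Y_t=W_ty_t$. Then $X_{t+1}=X_t+w_ta_t$ and $Y_{t+1}=Y_t+w_tb_t$. Define

$$H_t=\max_{z\in K_1(\bar e_t)}z^\top AY_t,\qquad H'_t=\max_{z\in K_2(\bar f_t)}(-X_t^\top Az),\qquad G_t=\theta(e_t)H_t+\theta(f_t)H'_t .$$

Mixing an equilibrium strategy with weight $r$ on an unconstrained best response shows that

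$$r\operatorname{expl}(y)\le\max_{z\in K_1(r)}z^\top Ay\le\operatorname{expl}(y), \tag{2}$$

and likewise for the other player. Consequently,

$$2W_te_tf_t\le G_t\le2W_te_tf_t/\rho,\qquad \rho W_tf_t\le H_t\le W_tf_t. \tag{3}$$

Call round $t$ *$\kappa$-regular* if $\eta_t\le\kappa$, $\|\hat x_t-x_t\|_1\le\kappa e_t$ and $\|\hat y_t-y_t\|_1\le\kappa f_t$.

**Lemma A.3.** *There are $C_0,\alpha>0$, depending only on $A$, with the following property. Suppose that $\kappa\le\frac12$, all rounds in $[s,s')$ are $\kappa$-regular, and $W_{s'}\le4W_s$. Then $G_{s'}\le(1+C_0\kappa^\alpha)G_s$. In self-play, also $H_{s'}\le(1+C_0\kappa^\alpha)H_s$.*

*Proof.* Take $\alpha=1/(2N^2)$.

**The bound on $G$.** Put $B=W_se_sf_s$. If $e_{s'}f_{s'}\le\rho e_sf_s/4$, then (3) gives $G_{s'}\le2B\le G_s$. Assume otherwise, so that all exploitabilities in the interval are positive.

Each $w_t$ is at most $4\kappa W_s$, and their sum is at most $3W_s$. We can therefore cut $[s,s')$ into at most $2/\sqrt\kappa$ windows, each with $\sum w_t\le8\sqrt\kappa\,W_s$. Fix a window $[j,j')$ and set

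$$\theta_1=\theta(e_j),\qquad\theta_2=\theta(f_j),\qquad d=\log\frac{e_jf_j}{e_{j'}f_{j'}} .$$

For $t$ in the window, both $1-\theta(e_t)/\theta_1$ and $\bar e_j-\bar e_t$ lie between $0$ and $1-e_t/e_j\le\log(e_j/e_{j'})$. Parts (2) and (3) of Lemma A.1 thus give

$$a_t=(1-\theta(e_t))p_t+\theta_1z_t+\chi_t,\qquad\|\chi_t\|_1\le\theta_1(1+L)\log(e_j/e_{j'}),$$

where $p_t\in K_1(0)$ and $z_t$ is optimal against $\hat y_t$ in $K_1(\bar e_j)$. Decompose $b_t$ in the same way, with $z'_t$ optimal in $K_2(\bar f_j)$.

For each pair $(v,v')$ of vertices of these two polytopes, define

$$R_t(v,v')=\theta_1v^\top AY_t-\theta_2X_t^\top Av'-\theta_1\theta_2(1+L)\,d\,(W_t-W_j).$$

No strategy earns a positive payoff against an equilibrium strategy, and the last term absorbs the error vectors. Hence

$$R_{t+1}(v,v')-R_t(v,v')\le w_t\theta_1\theta_2\big(v^\top Az'_t-z_t^\top Av'\big).$$

This is the recursion of Lemma A.2 with

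$$M_{(v,v'),(u,u')}=\tfrac12\big(v^\top Au'-u^\top Av'\big),\qquad\gamma_t=2w_t\theta_1\theta_2 .$$

Here $\zeta_t$ is the product of representations of $z_t$ and $z'_t$ as mixtures of vertices that are optimal against the models.

Take $\Gamma=16\sqrt\kappa B/\rho^2$ and $g=\sqrt\kappa\,\Gamma$. Then $\sum\gamma_t\le\Gamma$ and $\gamma_t\le g$. By regularity, each pair in the support of $\zeta_t$ is within $2\kappa W_t(\theta_1f_t+\theta_2e_t)\le g$ of the maximum.

Moreover, $\max R_j=G_j$. The weights and polytopes defining $G$ only shrink, so $\max R_{j'}\ge G_{j'}-(1+L)d\,\Gamma$. Lemma A.2 gives

$$G_{j'}-G_j\le\Gamma\big(4^{N^2}\kappa^\alpha+(1+L)d\big).$$

The values of $d$ sum to at most $\log(4/\rho)$ over all windows. Therefore

$$G_{s'}-G_s\le\frac{16B}{\rho^2}\Big(2\cdot4^{N^2}\kappa^\alpha+(1+L)\sqrt\kappa\log\frac4\rho\Big).$$

The claim follows from $B\le G_s/2$ and $\sqrt\kappa\le\kappa^\alpha$.

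**The bound on $H$ in self-play.** If $e_{s'}\ge\rho$, then $G=2H$ throughout and we are done. If $e_s=0$, then $H$ stays zero.

Suppose that $0<e_s\le\rho$. Put $R_t(v)=v^\top AX_t$ for the vertices $v$ of $K(\rho)$, so that $\max R_t=H_t$. Lemma A.1(2) gives

$$R_{t+1}(v)-R_t(v)\le(w_te_t/\rho)\,v^\top Az_t,$$

with $z_t$ optimal against $\hat x_t$ in $K(\rho)$. Its supporting vertices are within $2\kappa e_tW_t$ of the maximum. Apply Lemma A.2 with $M_{v,u}=v^\top Au$, $\gamma_t=w_te_t/\rho$, $\Gamma=8W_se_s/\rho$ and $g=\kappa\Gamma$. Together with (3), this yields

$$H_{s'}-H_s\le8\cdot4^N\kappa^{1/N}H_s/\rho^2 .$$

In the remaining case, there is a round $t$ with $e_t>\rho\ge e_{t+1}$. In that round,

$$H_{t+1}\le H_t+w_te_t\le(1+2\kappa/\rho)H_t .$$

Apply the preceding cases before and after it, and enlarge $C_0$. □

To iterate the lemma, divide an interval $[s,t)$ into *epochs*, closing each as soon as $W$ has doubled. Since $W$ at most doubles in one round, it grows by a factor of at most four per epoch. There are at most $1+\log_2(W_t/W_s)$ epochs.

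### A.3. Proofs of Theorems 4.3 and 4.5

**Upper bounds.** With exact models, an epoch starting at round $s_i$ is $\eta_{s_i}$-regular. A completed epoch has $\prod(1-\eta_s)\le\frac12$, and hence $\sum\eta_s\ge\frac12$. Because the steps are nonincreasing, for $i\ge1$ we have

$$\eta_{s_i}^\alpha\le2\sum_{s_{i-1}\le s<s_i}\eta_s^{1+\alpha}.$$

Lemma A.3 now gives

$$G_t\le G_0\exp\Big(C_0+2C_0\sum_{s<t}\eta_s^{1+\alpha}\Big),$$

and the same bound holds for $H$ in self-play. Both upper bounds follow from (3).

**Lower bound in self-play.** By skew-symmetry and (2),

$$e_{t+1}\ge a_t^\top Ax_{t+1}=(1-\eta_t)\,a_t^\top Ax_t\ge e_t^2/2 .$$

Every $e_t$ is therefore positive, and it suffices to bound $W_te_t$ away from zero for large $t$. This is immediate if $e_t>\rho$ for all $t$. Otherwise there are two cases.

*Case 1: $p^\top AX_s>0$ for some $p\in K(0)$ and some $s$.* Since $p^\top Aa_t\ge0$ in every round, all $t\ge s$ satisfy

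$$W_te_t\ge p^\top AX_t\ge p^\top AX_s .$$

*Case 2: $p^\top AX_t=0$ for all $p\in K(0)$ and all $t$.* Then $p^\top Aa_t=0$ as well. Once $e_t\le\rho$, write $a_t=(1-\theta)p_t+\theta z_t$ by Lemma A.1(2), with $\theta>0$. From $p_t^\top Aa_t=0$ we get $p_t^\top Az_t=0$, and so $z_t^\top Aa_t=0$. Thus

$$H_{t+1}\ge z_t^\top AX_{t+1}=H_t .$$

By (3), $W_te_t\ge H_t$ stays bounded away from zero.

Items 1 and 2 of Theorem 4.3 follow because $\sum\eta_s^{1+\alpha}<\infty$ and $\tau_t=\Theta(t^{-k})$. Item 3 follows from $\tau_t\le\exp(-\eta t)$. □

### A.4. Proof of Theorem 4.4

Choose $\kappa\le\frac12$ with $1+C_0\kappa^\alpha\le2^\delta$. If all rounds in $[s,t)$ are $\kappa$-regular, Lemma A.3 and (3) give

$$e_tf_t\le\frac2\rho\,e_sf_s\Big(\frac{\tau_t}{\tau_s}\Big)^{1-\delta},\qquad\text{and in self-play}\qquad e_t\le\frac2\rho\,e_s\Big(\frac{\tau_t}{\tau_s}\Big)^{1-\delta}. \tag{4}$$

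If every round in $[t_0,t)$ is regular, apply (4) directly. Otherwise let $s$ be the last irregular round. Then $e_{s+1}\le e_s<\xi_s/\kappa$ and $\tau_{s+1}\ge\tau_s/2$. Applying (4) on $[s+1,t)$ proves the inequality.

For empirical models, $(t+1)(\hat x_t-x_t)$ is a martingale with bounded increments. Azuma's inequality and the Borel–Cantelli lemma give $\xi_t=O(\sqrt{\log t/t})$ almost surely. Taking $\delta=\frac14$ completes the proof. □

### A.5. Proof of Theorem 4.7

Let $\mathcal F_t$ contain the history up to the choice of $a_t,b_t$, before they are sampled. Put $S_t=(t+1)(\hat y_t-y_t)$, which is a martingale with bounded increments. Let $e_\infty=\lim e_t$ and fix $\varepsilon>0$. We show that the event $E=\{e_\infty\ge\varepsilon\}$ has probability zero. The argument for $f_t$ is symmetric.

**Step 1: noise can imitate every column.** Let $(x^*,y^*)$ be the equilibrium, with supports $I$ and $J$. Every matrix game has an equilibrium in which all pure best responses have positive probability (Goldman & Tucker, 1956). By uniqueness, $(Ay^*)_i<0$ for $i\notin I$, and $(x^{*\top}A)_j>0$ for $j\notin J$.

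Let $V$ be the space of vectors supported on $J$ whose entries sum to zero. Suppose that $u\in\mathbb R^I$ is orthogonal to $(A\nu)_I$ for all $\nu\in V$. Then $u^\top A$ is constant on $J$, and the constant is $u^\top Ay^*=0$. Perturbing $x^*$ slightly in the direction $u-(\sum_iu_i)x^*$ therefore preserves optimality. By uniqueness, $u$ is a multiple of $x^*$.

Hence $\{(A\nu)_I:\nu\in V\}$ contains every vector orthogonal to $x^*$. For each column $j$, choose $\nu_j\in V$ with

$$(A\nu_j)_i=A_{ij}-(x^{*\top}A)_j\le A_{ij}\qquad(i\in I). \tag{5}$$

**Step 2: the column player returns to the scale of the noise.** For an integer $Q\ge1$, call round $t$ *$Q$-good* if

$$e_t\ge\varepsilon,\qquad f_t\le Q/\sqrt t,\qquad\|S_t\|_1\le Q\sqrt t .$$

We claim that, almost surely on $E$, some $Q$ has infinitely many good rounds.

Use (4) with $\delta=\frac14$. Since $\|\hat x_t-x_t\|_1\to0$ almost surely, on $E$ a sufficiently late round $s$ can be irregular only if $f_s<\|S_s\|_1/(\kappa(s+1))$. Apply the product bound in (4) after the last irregular round, as in Section A.4. Since $\varepsilon\le e_t\le1$, this gives

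$$\sqrt{t+1}\,f_t\le C_\varepsilon Z_t+o(1),\qquad Z_t=\max_{s\le t}\frac{\|S_s\|_1}{(s+1)^{1/4}(t+1)^{1/4}} .$$

Also $\|S_t\|_1\le\sqrt{t+1}\,Z_t$.

Doob's inequality gives $\mathbb E\max_{s\le2^k}\|S_s\|_1=O(2^{k/2})$. Summing over dyadic blocks shows that $\sup_t\mathbb EZ_t<\infty$. By Fatou's lemma, $\liminf Z_t<\infty$ almost surely, which proves the claim.

**Step 3: a good round forces expected progress.** Fix $Q$, and put $Q'=(2n+2)Q+1$ and $\Lambda=2Q'/\varepsilon$.

After a good round $t$, all $b_s$ and $y_s$ lie in $K_2(Q/\sqrt t)$, which shrinks to $\{y^*\}$ as $t\to\infty$. The conditional covariances of the subsequent increments of $S$ therefore converge uniformly to $\Sigma=\operatorname{diag}(y^*)-y^*y^{*\top}$. The range of $\Sigma$ is $V$.

For bounded martingale differences whose conditional covariances converge uniformly to $\Sigma$, the diffusively rescaled sums converge weakly to Brownian motion with covariance $\Sigma$ (Ethier & Kurtz, 1986, Theorem 7.1.4). This applies to $(S_{t+\lfloor ut\rfloor}-S_t)/\sqrt t$, $u\in[0,2n]$, conditionally on any sequence of good histories with $t\to\infty$.

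Choose a continuous path in $V$ that starts at zero and equals $\Lambda\nu_j$ on $[2j-1,2j]$ for each $j$. The limiting Brownian motion has positive probability of staying at $\ell_1$-distance less than one from this path. So there is $\pi>0$ such that, after every sufficiently late good round, the following event has conditional probability at least $\pi$:

$$\|S_s-\Lambda\sqrt t\,\nu_j\|_1\le(Q+1)\sqrt t\quad\text{for all }j\le n\text{ and }s\in[2jt,(2j+1)t).$$

On this event, for such $j$ and $s$, and for every row $i$,

$$(s+1)(A\hat y_s)_i\le\sqrt t\,(\Lambda A_{ij}+Q'). \tag{6}$$

For $i\in I$, this follows from (5) and $(s+1)f_s\le(2n+1)Q\sqrt t$. For $i\notin I$ and large $t$, the model $\hat y_s$ is uniformly close to $y^*$. The left side is then at most a negative constant times $t$, so (6) holds again.

The strategy $x^*$ is always safe, so $a_s^\top A\hat y_s\ge0$. Averaging (6) with the weights $a_s$ gives $(a_s^\top A)_j\ge-\varepsilon/2$.

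Let $T=(2n+1)t$. For each column $j$, we have found $t$ responses in $[t,T)$ that lose at most $\varepsilon/2$ to $j$. The blueprint $x_t$ and all other responses in this interval lose at most $e_t$. Therefore

$$e_T\le e_t-\frac{t}{T+1}\cdot\frac\varepsilon2\le e_t-\frac{\varepsilon}{4n+4}.$$

It follows that $\mathbb E[e_t-e_\infty\mid\mathcal F_t]\ge\pi\varepsilon/(4n+4)$ at every sufficiently late $Q$-good round.

**Step 4: conclusion.** By Lévy's upward theorem, $\mathbb E[e_t-e_\infty\mid\mathcal F_t]\to0$ almost surely. Step 3 then shows that, almost surely, every $Q$ has only finitely many good rounds. By Step 2, $\Pr(E)=0$. □

### A.6. Proof of Proposition 4.8

Write $x=x_t$ and $e=e_t$. Up to a positive factor, a strategy $z$ guarantees

$$z^\top Ax-\beta\max\{\operatorname{expl}(z)-e,\,0\}$$

in the gadget. Suppose that $r=\operatorname{expl}(z)>e$, and let $z'=(e/r)z+(1-e/r)p$ with $p\in K(0)$. Then $z'\in K(e)$. Since $z^\top Ax\le e$ and $p^\top Ax\ge0$,

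$$z^\top Ax-z'^\top Ax\le(1-e/r)\,e\le r-e<\beta(r-e).$$

So $z$ is not optimal. On $K(e)$, the gadget objective equals $z^\top Ax$. □

### A.7. Proof of Theorem 5.1

On $\mathbb R^k\times\mathbb R^k$, define $\omega((a,b),(a',b'))=a^\top b'-b^\top a'$. For a mixed strategy $q$, let $\phi(q)=(q,Mq/2)$. Then $\omega(\phi(q'),\phi(q))=q'^\top Mq$ and $\|\phi(q)\|_\infty\le1$.

Let $P$ be the convex hull of all the points $\phi(q)$ and the $\ell_1$-ball of radius $\delta$. Put

$$D=\{z:\omega(z,p)\le1\text{ for all }p\in P\}.$$

Since $|\omega(z,z')|\le\|z\|_1\|z'\|_\infty$ and $|q'^\top Mq|\le1$, we have $\omega\le1$ on $P\times P$. Thus $D$ is a polytope with $P\subseteq D\subseteq[-1/\delta,1/\delta]^{2k}$.

Take the vertices of $D$ as pure strategies, with payoff $\lambda\omega$, where $\lambda=\delta^2/(2k)$. This game is symmetric and has payoffs in $[-1,1]$. Identify each mixed strategy with its barycenter. By the bipolar theorem,

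$$\operatorname{expl}(z)=\lambda\min\{r\ge0:z\in rP\}.$$

The sum of the first $k$ coordinates is at most one on $P$ and equals one at $\phi(q)$. Every $\phi(q)$ therefore has exploitability exactly $\lambda$, and its safe set is $P$.

Against $\phi(q)$, points of the small ball earn at most $\lambda\delta$. If $\operatorname{expl}(q)>\delta$ in $M$, the safe best responses are thus exactly the points $\phi(q')$ with $q'$ a best response to $q$. Since $\phi$ is linear, starting from $\phi(q_0)$ proves the first claim.

For the second claim, let $M$ be Rock-Paper-Scissors and let $q_0$ be pure. Write $g_t=\operatorname{expl}(q_t)$. We show by induction that $g_t\ge\eta/24$. Let $z$ be the best response used in round $t$.

- If $g_t\ge\eta/12$, then $g_{t+1}\ge z^\top Mq_{t+1}=(1-\eta)g_t\ge\eta/24$.
- Suppose that $0<g_t<\eta/12$. The entries of $Mq_t$ sum to zero, so each is at least $-2g_t$, and $z$ omits an action. Any strategy that omits an action has exploitability at least $\min_r\max\{r,1-2r\}=\frac13$. Hence $g_{t+1}\ge\eta/3-2g_t\ge\eta/6$.

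With $\delta=\eta/48$, the simulation never ends. □
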